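# Block Independence Metropolis-Hastings for Finite Product Targets: Iteration Lower Bounds and a $\sqrt d$ Cutoff Threshold on the Hypercube

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brown proved that the independence Metropolis-Hastings algorithm started from its proposal has no total variation cutoff. He also obtained a Gaussian profile for its error in the logarithm of the iteration length. We study how far these results extend when each proposal redraws only $m$ random coordinates out of $d$. The target and proposal are powers of two fixed, distinct, positive laws on a finite alphabet, and the chain starts from the proposal. When $m/d$ has a limit in $(0,1)$, we prove an exponential lower bound on the iteration length, with the exact exponent and a Gaussian profile. For two letters and $m\to\infty$, we find the sharp threshold: both results persist when $m/\sqrt d\to\infty$, and both fail when $m/\sqrt d\to0$. Below the threshold there is a standard cutoff with explicit location and profile. At the threshold there is no cutoff, and the profile is that of a diffusion entering from infinity.

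## 1 Introduction

The independence Metropolis-Hastings (IMH) algorithm corrects draws from an approximation to a target distribution. Brown (2026) describes the cost of this correction in high dimensions. Under a central limit condition on the log weight, his Theorem 2 gives a Gaussian profile for the error on the logarithmic time scale, centered at the relative entropy. His Theorem 6 rules out cutoff on the standard time scale.

Both proofs use the fact that a proposal discards the whole current state. The usual remedy for a poor proposal is to redraw only part of the state (Lee and Neal, 2018). We ask how much must be redrawn for the two theorems to survive, and how much is saved by redrawing less.

Let $\pi\ne q$ be fixed positive probability vectors on a finite alphabet $\mathcal A$, and put $\Pi=\pi^{\otimes d}$ and $Q=q^{\otimes d}$. The block IMH kernel $P$ selects $m$ coordinates uniformly, proposes new values from $q$, and applies the Metropolis-Hastings rule for $\Pi$. The case $m=d$ is IMH. With $X_0\sim Q$, we study
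$$
\Delta_T=\|QP^T-\Pi\|_{TV},\qquad
R_T=\sup_{\|f\|_\infty\le1}\mathbb E\Big|\frac1T\sum_{t=0}^{T-1}f(X_t)-\Pi(f)\Big|.
$$

Section 3 treats every finite alphabet when $\theta=m/d$ has a limit in $(0,1)$. The required iteration length is $\exp(d\beta_\theta+O(\sqrt d))$, where $\beta_\theta$ is the value of a convex program. The exponent per redrawn coordinate lies strictly between the Rényi divergence of order $1/2$ and the relative entropy. Section 4 treats two letters and all $m\to\infty$. It proves that standard cutoff holds if and only if $m=o(\sqrt d)$, and finds the profile below, at and above this threshold. We do not prove the threshold for larger alphabets.

The closest earlier works are Brown (2026), which builds on Chatterjee and Diaconis (2018), and Lee and Neal (2018). The latter gives a scaling limit for one coordinate of this sampler, for fixed $m$ and a stationary start. Cutoff for single-site Metropolis on the hypercube is known (Diaconis and Ram, 2000; Barta, 2011). Nestoridi (2017) studies many simultaneous flips for the uniform target, where no Metropolis correction is needed. Pitt (2026) studies autoregressive partial refreshment when the log weight has bounded variance. In our setting the acceptance probability at equilibrium vanishes, and its logarithm fluctuates under $\Pi$ on the scale $m/\sqrt d$. When this scale diverges, long holding times govern convergence, as in the trap model of Bouchaud (1992).

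## 2 Background and Motivation

Let $\ell=\log(\pi/q)$, let $\mathcal H$ denote relative entropy, and define
$$
\Lambda(s)=\log q(e^{s\ell}),\qquad q_s=q\,e^{s\ell-\Lambda(s)},\qquad H=\mathcal H(\pi,q),\qquad D_{1/2}=-2\Lambda(1/2).
$$
Then $q_0=q$, $q_1=\pi$, and $q_s(\ell)$ is strictly increasing in $s$.

Given a block $S$, the proposal $y_S$ is accepted with probability $1\wedge e^{\ell(y_S)-\ell(x_S)}$, where $\ell(x_S)=\sum_{i\in S}\ell(x_i)$. Let $a(x)$ be the overall acceptance probability at $x$. Given $S$, an accepted move has stationary probability
$$
\pi(x_{S^c})\,q(x_S)\,q(y_S)\min\{e^{\ell(x_S)},e^{\ell(y_S)}\}.\tag{1}
$$
The minimum is a positive semidefinite kernel, so $P$ is reversible with nonnegative spectrum. Its Dirichlet form is $\mathcal E(\varphi)=\langle\varphi,(1-P)\varphi\rangle_\Pi$.

The *type* of a configuration is its empirical distribution. The type of $X_t$ is a reversible Markov chain, and $X_t$ is uniform given its type. We use $\Pi$, $P$ and $a$ for the type chain as well.

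Write $\Pi_A=\Pi(\cdot\mid A)$, and let $\Phi$ be the standard Gaussian distribution function. Limits are taken as $d\to\infty$, and times are rounded down. The constants $c,C>0$ depend only on $\pi$, $q$ and parameters that are held fixed.

## 3 High-dimensional Iteration Lengths and Cutoff Profiles

For probability vectors $\alpha,\nu,\eta,\rho$ on $\mathcal A$, define
$$
\Gamma(\alpha,\nu,\eta)=(1-\theta)\mathcal H(\alpha,\pi)+\theta\{\mathcal H(\nu,q)+\mathcal H(\eta,q)-\nu(\ell)\wedge\eta(\ell)\},
$$
$$
U(\rho)=\min\{\Gamma(\alpha,\nu,\eta):(1-\theta)\alpha+\theta\nu=\rho\}.
$$
The three arguments of $\Gamma$ are the retained, removed and inserted types. The function $\Gamma$ is strictly convex and is symmetric in $(\nu,\eta)$. Let $\alpha_\theta$ be the first component of the minimizer at $\rho=\pi$, and put
$$
\beta_\theta=U(\pi),\qquad\sigma^2=d\operatorname{Var}_\pi\big(\log(\alpha_\theta/\pi)\big).
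$$

**Theorem 1.** *Suppose $\theta=m/d\to\theta_0\in(0,1)$. Then $\theta D_{1/2}<\beta_\theta<\theta H$ and $\sigma\asymp\sqrt d$. For $z\in\mathbb R$ and $T=\exp(d\beta_\theta+z\sigma)$,*
$$
\Delta_T\to1-\Phi(z),\qquad R_T\to2(1-\Phi(z)),\qquad\min_{1\le t\le T}R_t\to2(1-\Phi(z)).
$$

We first prove two lemmas, valid for all $m$, that pass from marginal laws to the risk. The first uses the variance bound of Kipnis and Varadhan (1986).

**Lemma 2.** *Let $n\to\infty$ and $\liminf\Pi(A)>0$, and suppose $\|QP^t-\Pi_A\|_{TV}\to0$ uniformly over $t_0\le t<t_0+n$. Suppose that for each $\delta>0$ there are sets $E\subseteq A$ with $\limsup\Pi(A\setminus E)\le\delta$ and*
$$
\Pi(E)\operatorname{Var}_{\Pi_E}(\varphi)\le o(n)\,\mathcal E(\varphi)\quad\text{uniformly in }\varphi.\tag{2}
$$
*Then $\sup_{\|f\|_\infty\le1}\mathbb E\big|n^{-1}\sum_{t=t_0}^{t_0+n-1}f(X_t)-\Pi_A(f)\big|\to0$. If the hypotheses hold on $[\epsilon T,T)$ for every $\epsilon\in(0,1)$, then $R_T=2(1-\Pi(A))+o(1)$.*

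*Proof.* Put $g=(f-\Pi_E(f))1_E$. By (2), $\langle g,\varphi\rangle^2\le o(n)\mathcal E(\varphi)$ for all $\varphi$, so $\langle g,(1-P)^{-1}g\rangle=o(n)$. By the spectral theorem, the stationary average of $g$ over $n$ steps has second moment at most $2n^{-1}\langle g,(1-P)^{-1}g\rangle\to0$.

Since $\Pi_A\le\Pi/\Pi(A)$, the average of $g$ also tends to zero in $L^1$ for our chain. Replacing $g$ by $f-\Pi_A(f)$ costs $O(\delta)+o(1)$. The last claim follows from $\sup_f|\Pi_A(f)-\Pi(f)|=2(1-\Pi(A))$. ∎

Let $\bar\varphi$ be the conditional mean of $\varphi$ given the type. Let $a^\circ(\rho)$ be the probability, from type $\rho$, of an accepted move whose removed block contains every letter.

**Lemma 3.** *We have $\mathcal E(\bar\varphi)\le\mathcal E(\varphi)$. For every union $E$ of type classes,*
$$
\Pi(E)\operatorname{Var}_{\Pi_E}(\varphi)\le\Pi(E)\operatorname{Var}_{\Pi_E}(\bar\varphi)+\frac{2d}{\min_Ea^\circ}\,\mathcal E(\varphi).
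$$

*Proof.* The first claim holds because $\mathcal E$ is convex and invariant under permutations of the coordinates.

Let $x^{uv}$ be $x$ with two coordinates exchanged. For each type $\rho$, choose the pair of letters that maximizes the mean of $(\varphi(x)-\varphi(x^{uv}))^2$ over $x$ of type $\rho$ and positions $u,v$ carrying those letters. Call the maximum $V(\rho)$. Random transpositions have spectral gap $2/d$ (Diaconis and Shahshahani, 1981), so $\operatorname{Var}(\varphi\mid\rho)\le dV(\rho)/4$.

Take a stationary step $X\to X'$. On the event defining $a^\circ$, choose $u,v$ uniformly among the positions of $S$ where $X$ carries the selected letters. Given this event, $S$, $X'$ and the type of $X_S$, the configurations $X$ and $X^{uv}$ have the same law. Permutation symmetry and the triangle inequality through $\varphi(X')$ give
$$
\sum_\rho\Pi(\rho)a^\circ(\rho)V(\rho)\le4\,\mathbb E(\varphi(X)-\varphi(X'))^2=8\mathcal E(\varphi).
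$$
The law of total variance completes the proof. ∎

For the rest of this section, assume $\theta\to\theta_0\in(0,1)$. We record three properties of the minimizer defining $U(\rho)$.

1. The minimizer and $U$ are jointly continuous in $(\theta,\rho)$, because the minimizer is unique and the constraint set varies continuously.
2. If $\rho$ is positive, so are $\alpha$ and $\nu$, because entropy has infinite slope at the boundary.
3. Minimizing over $\eta$ gives $\eta=q_s$, where $s\in[0,1]$ makes $q_s(\ell)$ as close as possible to $\nu(\ell)$.

Bounding $\nu(\ell)\wedge\eta(\ell)$ by the average shows that the unconstrained minimizer of $\Gamma$ is $(\pi,q_{1/2},q_{1/2})$. Thus $U$ has the unique minimizer and minimum
$$
\rho_*=(1-\theta)\pi+\theta q_{1/2},\qquad U_*=\theta D_{1/2}<\beta_\theta.
$$
Fix a type $\rho_\circ$ within $O(1/d)$ of $\rho_*$. Put $I=U-\mathcal H(\cdot,\pi)$, and write $\approx$ for equality up to a factor $d^{C}$. The next lemma is a path argument in the manner of Diaconis and Stroock (1991).

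**Lemma 4.** *Uniformly over types, $\Pi(\rho)a(\rho)\approx e^{-dU(\rho)}$ and $a(\rho)\approx e^{-dI(\rho)}$. In a neighborhood of $\pi$, also $a^\circ\approx a$. For every function $\varphi$ of the type,*
$$
\sum_\rho\Pi(\rho)a(\rho)\,(\varphi(\rho)-\varphi(\rho_\circ))^2\le d^C\mathcal E(\varphi).\tag{3}
$$

*Proof.* By (1) and Stirling's formula, the accepted moves with a given triple of types have stationary probability $\approx e^{-d\Gamma}$. There are polynomially many triples.

Consider a real triple in which $\nu$ or $\eta$ is bounded below by $c$. Let $\rho,\rho'$ be types within $O(1/d)$ of its two endpoints $(1-\theta)\alpha+\theta\nu$ and $(1-\theta)\alpha+\theta\eta$. The vector $d\rho\wedge d\rho'$ dominates $(d-m)\alpha-O(1)$ and has mass at least $d-m+cm-O(1)$. It therefore dominates a nonnegative integer vector of mass $d-m$ within $O(1)$ of $(d-m)\alpha$. Retaining that vector changes $\Gamma$ by $O(\log d/d)$. Hence the stationary flow of accepted moves from $\rho$ to $\rho'$ is at least $d^{-C}e^{-d\Gamma}$. Applying this to the minimizer proves the estimates for $a$ and $a^\circ$.

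Now let $(\alpha,\nu,\eta)$ be the minimizer for a type $\rho$. For $0\le j\le d$, form the convex combination with weight $j/d$ on $(\pi,q_{1/2},q_{1/2})$. Put the remaining weight on $(\alpha,\nu,\eta)$ for even $j$ and on $(\alpha,\eta,\nu)$ for odd $j$. By convexity and symmetry, each combination has $\Gamma\le U(\rho)$. Each ends within $O(1/d)$ of where the next begins.

Rounding gives a path of $d$ edges from $\rho$ to $\rho_\circ$, each with flow at least $d^{-C}\Pi(\rho)a(\rho)$. The Cauchy-Schwarz inequality and a sum over types give (3). ∎

Inequality (3) does not prevent the chain from entering a deep trap on its way from $q$ to $\rho_\circ$. We exclude this next.

**Lemma 5.** *There is $\kappa>0$ such that, with probability tending to one, the type chain reaches $\rho_\circ$ before time $e^{d(\beta_\theta-\kappa)}$ and until then visits only types with $a\ge e^{-d(\beta_\theta-\kappa)}$.*

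*Proof.* Observe the type chain at its accepted moves. This jump chain is reversible for the unnormalized measure $\mu=a\Pi\ge e^{-Cd}$ and has Dirichlet form $\mathcal E$. By (3), its spectral radius when killed at $\rho_\circ$ is at most $1-d^{-C}$. With high probability it therefore reaches $\rho_\circ$ within $n=d^{C+2}$ jumps.

In the rest of this proof, $U$, $I$ and their minimizers are evaluated at $\theta_0$. Put $\kappa=(\beta_{\theta_0}-U_*)/4$. It suffices to show that $I\le U_*+2\kappa$ during the first $n$ jumps, with high probability. Markov's inequality then bounds the sum of the holding times.

Let $F(\rho)=(1-\theta_0)\alpha+\theta_0\eta$, where $(\alpha,\nu,\eta)$ is the minimizer for $\rho$. The flow estimates of Lemma 4 show that, with high probability, each of the first $n$ jumps uses a triple whose value is within $d^{-1/2}$ of the minimum. By compactness, these jumps have the form $\rho\mapsto F(\rho)+o(1)$, uniformly.

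We construct a Lyapunov function for $F$ on $G=\{\rho:\rho(\ell)\le\rho_*(\ell)\}$. For feasible triples,
$$
\Gamma-\mathcal H(\rho,\pi)=(1-\theta_0)\mathcal H(\alpha,\rho)+\theta_0\{\mathcal H(\nu,\rho)+\mathcal H(\eta,q)+(\nu(\ell)-\eta(\ell))_+\}.
$$
If $\rho(\ell)\le q(\ell)$, the minimizer is $(\rho,\rho,q)$, so $F(\rho)=(1-\theta_0)\rho+\theta_0q$.

Suppose instead that $q(\ell)\le\rho(\ell)\le\rho_*(\ell)$. Then $q(\ell)\le\nu(\ell)\le\rho(\ell)$, since otherwise moving $(\alpha,\nu)$ toward $(\rho,\rho)$ would lower $\Gamma$. Hence $\eta(\ell)=\nu(\ell)$, and $F$ preserves $\rho(\ell)$. Also,
$$
U(F(\rho))\le\Gamma(\alpha,\eta,\nu)=U(\rho).
$$
If equality holds, then $(\alpha,\eta,\nu)$ is the minimizer for $F(\rho)$, which forces $\nu=\eta=q_s$. Perturbing $\nu$ and $\eta$ by the same vector, with $\rho$ fixed, then gives the first-order condition $\alpha=q_{2s}$. So equality is possible only on the curve
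$$
\rho^s=(1-\theta_0)q_{2s}+\theta_0q_s,\qquad0\le s\le1/2.
$$
Each level set of $\rho(\ell)$ in this range contains exactly one $\rho^s$. That point must be the unique minimizer of $U$ on its level set, and is therefore fixed by $F$.

Define $\Psi(\rho)=U(\rho)-U(\rho^s)$ on the level set of $\rho^s$, and $\Psi(\rho)=\mathcal H(\rho,q)$ when $\rho(\ell)\le q(\ell)$. The definitions agree on the common boundary. Thus $\Psi$ is continuous on $G$, vanishes exactly on the curve, and strictly decreases under $F$ off the curve.

The acceptance probability is nonincreasing in each $\ell(x_i)$, and the law of $\ell$ under $\rho^s$ increases stochastically with $s$. By Lemma 4, $I(\rho^s)\le I(\rho_*)\le U_*$. Choose $0<\epsilon<\kappa$ so that $I\le U_*+\kappa$ on $\mathcal N=\{\rho\in G:\Psi(\rho)\le\epsilon\}$. Compactness gives $\max_{\mathcal N}\Psi\circ F<\epsilon$.

The initial type tends to $q$ in probability, so it lies in $\mathcal N$. The jump chain can then leave $\mathcal N$ only by crossing the level $\rho_*(\ell)$, with overshoot $o(1)$. It does so at a type $\rho$ with $U(\rho)\le U_*+\epsilon+o(1)$. From there, reversibility bounds the probability of being at $\rho'$ after any given number of jumps by $\mu(\rho')/\mu(\rho)$. This is exponentially small if $U(\rho')>U_*+2\kappa$. A union bound and the inequality $I\le U$ finish the proof. ∎

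*Proof of Theorem 1.* Varying only $\alpha$ in the minimizer at $\pi$ gives the upper bound in
$$
U(\rho)=\beta_\theta+(\rho-\pi)\big(\log(\alpha_\theta/\pi)\big)+O(\|\rho-\pi\|^2),
$$
and convexity gives the lower bound. Since $\pi$ does not minimize $U$, we have $\alpha_\theta\ne\pi$. Hence $\sigma\asymp\sqrt d$ and $\beta_\theta<\Gamma(\pi,\pi,\pi)=\theta H$. By Lemma 4 and the central limit theorem,
$$
Y=(-\log a-d\beta_\theta)/\sigma
$$
is asymptotically standard Gaussian under $\Pi$.

Fix $\delta\in(0,1)$, and put $E=\{Y\le z-\delta\}$ and $B=\{Y>z+\delta\}$. Start first from $\rho_\circ$, which is outside $B$, and let $h_t$ be the density at time $t$ with respect to $\Pi$. Since the spectrum is nonnegative,
$$
\|h_t\|_2^2=h_{2t}(\rho_\circ)\le h_t(\rho_\circ),\qquad\mathcal E(h_t)\le h_t(\rho_\circ)/(t+1).
$$
With $v_t=d^CTe^{-\delta\sigma}/(t+1)$, inequality (3) gives
$$
\Pi\big((h_t-h_t(\rho_\circ))^21_E\big)\le v_th_t(\rho_\circ).\tag{4}
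$$
Thus $\Pi(E)h_t(\rho_\circ)\le1+\sqrt{v_th_t(\rho_\circ)}$, and so $h_t(\rho_\circ)\le C(1+v_t)$. By reversibility and the strong Markov property, every type satisfies
$$
\sum_{t<T}h_t(\rho)\le\sum_{t<T}h_t(\rho_\circ)=O(T).
$$
The stationary flow into $B$ is at most $\Pi(a1_B)\le e^{-\delta\sigma}/T$. The expected number of entrances into $B$ by time $T$ is therefore $O(e^{-\delta\sigma})$.

For $t\in[\epsilon T,T]$, (4) shows that $h_t$ is constant on $E$ up to $o(1)$ in $L^1$. The set $B$ has probability $o(1)$, and the bound on $\|h_t\|_2$ leaves probability $O(\sqrt\delta)$ elsewhere. Letting $\delta\to0$, the law at time $t$ is within $o(1)$ of $\Pi_A$, where $A=\{Y\le z\}$. Lemma 5 transfers this to the start $Q$, which proves the limit of $\Delta_T$.

On $E\cap\{\|\rho-\pi\|\le M/\sqrt d\}$, Lemmas 3 and 4 give (2) with constant $d^CTe^{-\delta\sigma}=o(T)$. Taking $M$ large and $\delta$ small, Lemma 2 gives the limit of $R_T$. Finally, the chain avoids $B$ up to time $T$ with high probability. The function $f=2\cdot1_B-1$ therefore gives $R_t\ge2\Pi(B)-o(1)$ uniformly in $t\le T$. ∎

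## 4 The Threshold for Standard Cutoff

Let $\mathcal A=\{0,1\}$, labeled so that $b=\ell(1)-\ell(0)>0$. Write $p_s=q_s(1)$, $p=p_1$ and $N=dp(1-p)$. For $\theta\in(0,1]$, let $s_\theta\in(1/2,1]$ solve $\theta p_s+(1-\theta)p_{2s}=p$. Put
$$
\beta_\theta=(2s_\theta-1)H-2\theta\Lambda(s_\theta)-(1-\theta)\Lambda(2s_\theta),\qquad\sigma=(2s_\theta-1)b\sqrt N.
$$
For $\theta<1$ these are the constants of Section 3, with minimizer $(q_{2s_\theta},q_{s_\theta},q_{s_\theta})$. At $\theta=1$, $d\beta_\theta$ and $\sigma^2$ are the relative entropy and varentropy in Brown's theorem.

Let $K_t$ count the ones in $X_t$. Put $z(k)=(k-dp)/\sqrt N$ and $Z_t=z(K_t)$. With $k_0=\lfloor dp\rfloor$, define
$$
\lambda=\frac1N\sum_{u\ge1}u^2P(k_0,k_0+u).
$$

**Theorem 6.** *Suppose $\mathcal A=\{0,1\}$ and $m\to\infty$. Then $\sigma\asymp m/\sqrt d$ and $\lambda^{-1}\asymp d\sqrt m\,e^{d\beta_\theta}$.*

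*(i) Suppose $m/\sqrt d\to0$. Let $t_*=\lambda^{-1}(\log(1/\sigma)-\gamma)$, where $\gamma$ is Euler's constant. For $z\in\mathbb R$ and $u>0$,*
$$
\Delta_{t_*+z/\lambda}\to2\Phi(e^{-z}/2)-1,\qquad R_{ut_*}\to2(1\wedge u^{-1}).
$$

*(ii) Suppose $\sigma\to\varsigma\in(0,\infty)$. Let $G_t$ be the limit, as $\xi_0\to-\infty$, of the distribution function at time $t$ of*
$$
\mathrm d\xi_t=-e^{-\varsigma\xi_t}(\xi_t+\varsigma)\,\mathrm dt+\sqrt2\,e^{-\varsigma\xi_t/2}\,\mathrm dB_t.\tag{5}
$$
*Then $\Delta_{t/\lambda}\to\sup_y\{G_t(y)-\Phi(y)\}$ for $t>0$. This limit is continuous in $t$. It tends to $1$ as $t\to0$ and to $0$ as $t\to\infty$.*

*(iii) Suppose $m/\sqrt d\to\infty$. For $z\in\mathbb R$ and $T=\lambda^{-1}e^{z\sigma}$,*
$$
\Delta_T\to1-\Phi(z),\qquad R_T\to2(1-\Phi(z)).
$$

Let $\tau(\epsilon)=\inf\{t:\Delta_t\le\epsilon\}$. Passing to subsequences on which $\sigma$ converges in $[0,\infty]$ gives the following consequence.

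**Corollary 7.** *Suppose $\mathcal A=\{0,1\}$ and $m\to\infty$, and fix $\epsilon\in(0,1/2)$. Then $\tau(\epsilon)/\tau(1-\epsilon)\to1$ if and only if $m/\sqrt d\to0$. The conclusion of Brown's Theorem 6, that $\liminf\tau(\epsilon)/\tau(1-\epsilon)>1$, holds if and only if $\liminf m/\sqrt d>0$.*

The proof of Theorem 6 needs three lemmas. The first combines monotone densities, as used by Peres and Winkler (2013), with the sum that gives hitting times for birth-and-death chains. Now let $h_t$ be the density of $K_t$ from the start $Q$, and put
$$
r(k)=\sum_{u\ge1}P(k,k+u),\qquad W(k)=\sum_{i<k}\frac{\Pi(K\le i)}{\Pi(i)r(i)}.
$$

**Lemma 8.** *The chain $K_t$ is stochastically increasing in its initial state. From the start $Q$, it is also stochastically increasing in $t$, and*
$$
\Delta_T=\max_k\{\mathbb P(K_T\le k)-\Pi(K\le k)\},\qquad
\Pi\Big(\Big(h_T-\frac1{\Pi(K\le k)}\Big)_+\Big)\le\frac{W(k)}T.\tag{6}
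$$

*Proof.* Update configurations $x\le x'$ with the same block, proposal and uniform variable. If the upper chain accepts, so does the lower. If only the lower accepts, the proposal has fewer ones than $x'_S$. The order of the counts is therefore preserved.

By reversibility $h_t=P^th_0$, which is nonincreasing because $h_0$ is. This gives the first formula. Reversibility also gives
$$
\begin{aligned}
\mathbb P(K_t\le k)-\mathbb P(K_{t+1}\le k)&=\sum_{i\le k<j}\Pi(i)P(i,j)(h_t(i)-h_t(j))\\
&\ge\Pi(k)r(k)(h_t(k)-h_t(k+1))\ge0.
\end{aligned}
$$
The left side sums over $t$ to at most one. Summation by parts then yields
$$
\sum_t\Pi\big((h_t-h_t(k))_+\big)=\sum_t\sum_{i<k}\Pi(K\le i)(h_t(i)-h_t(i+1))\le W(k).
$$
The second formula follows because $h_t(k)\le1/\Pi(K\le k)$ and, by Jensen's inequality, its left side is nonincreasing in $T$. ∎

Let $E_1(x)=\int_x^\infty e^{-y}y^{-1}\,\mathrm dy$.

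**Lemma 9.** *The orders of $\sigma$ and $\lambda$ are as stated in Theorem 6. For $u\ge1$ and $y\ge1$,*
$$
\Pi(k)P(k,k+u)\le C\lambda\sqrt d\,e^{-\sigma z(k+u)-(1-s_\theta)bu},\tag{7}
$$
$$
\mathbb P(Z_T<-2y)\le Ce^{-cy^2}+CE_1(c\sigma y)/(\lambda T).\tag{8}
$$
*For fixed $M$, $|z(k)|\le M$ and $E=\{-M\le Z\le z(k)\}$,*
$$
W(k)\le\frac{Ce^{\sigma z(k)}}{\lambda\sigma},\qquad
\Pi(E)\operatorname{Var}_{\Pi_E}(\varphi)\le\frac{Ce^{\sigma z(k)}}\lambda\,\mathcal E(\varphi).\tag{9}
$$

*Proof.* The order of $\sigma$ follows from
$$
\sigma/\sqrt N=\operatorname{logit}p_{2s_\theta}-\operatorname{logit}p,\qquad p_{2s_\theta}-p=\theta(p_{2s_\theta}-p_{s_\theta}).\tag{10}
$$

Let $O,J,J'$ count the retained, removed and proposed ones, and let $\mathbb P_k$ be their law from state $k$. Upward moves are always accepted, so $P(k,k+u)=\mathbb P_k(J'-J=u)$ for $u\ge1$. Under $\mathbb P^s$, let the three counts be independent, with $O\sim\mathrm{Bin}(d-m,p_{2s})$ and $J,J'\sim\mathrm{Bin}(m,p_s)$. A change of measure gives
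$$
\Pi(k)\,\mathbb P_k(J=j,J'=j+u)=e^{-dL(s,k/d)-sbu}\,\mathbb P^s(O=k-j,J=j,J'=j+u),\tag{11}
$$
where
$$
L(s,x)=(2s-1)(H+b(x-p))-2\theta\Lambda(s)-(1-\theta)\Lambda(2s).
$$
In particular, $dL(s_\theta,k/d)=d\beta_\theta+\sigma z(k)$.

For $s$ in a compact set, binomial local limit estimates give
$$
\mathbb P^s(O+J=k,\ J'-J=u)\le C/\sqrt{md}.
$$
If $k$ is within $M\sqrt d$ of the mean of $O+J$, they also give
$$
\mathbb P^s(O+J=k,\ J'-J=1,\ 0<J<m)\ge c/\sqrt{md}.
$$
For the lower bound, sum over $J$ within $\sqrt m$ of its mean if $m\le d/2$, and over $O$ within $\sqrt d$ of its mean otherwise. Taking $s=s_\theta$ proves the order of $\lambda$ and (7). It also proves
$$
P(k,k+1)\wedge a^\circ(k)\ge c\,d\lambda e^{-\sigma z(k)}\qquad(|z(k)|\le M).\tag{12}
$$
Thus the counts in $E$ form a path of $O(\sqrt d)$ edges, each with flow at least $c\sqrt d\,\lambda e^{-\sigma z(k)}$. The Cauchy-Schwarz inequality and Lemma 3 give the second bound in (9).

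For $x=i/d$ between $x_-=(p_0+p)/2$ and $(1+p)/2$, choose $s$ with $\theta p_s+(1-\theta)p_{2s}=x$. This $s$ maximizes $L(\cdot,x)$ and stays in a compact subset of $(0,\infty)$. By (11) and Stirling's formula, $P(i,i+1)\asymp m^{-1/2}e^{-dI(x)}$, where
$$
I(x)=\max_sL(s,x)-\mathcal H(\mathrm{Ber}(x),\pi),\qquad I'(x)=\operatorname{logit}p_{2s}-\operatorname{logit}x\ge c\theta.
$$
Together with (12), this gives
$$
r(i)\ge c\,d\lambda\,e^{-\sigma z(k)+c\theta(k-i)}\qquad(i\le k,\ |z(k)|\le M)\tag{13}
$$
for $i\ge dx_-$. Since $r$ is nonincreasing, the bound extends to smaller $i$ after decreasing $c$.

For $1\le i<dp$ we have $\Pi(i-1)/\Pi(i)\le1-(dp-i)/d$, and hence $\Pi(K\le i)/\Pi(i)\le d/(dp-i)$. With the local limit theorem, the latter ratio is $O(\sqrt d)$ whenever $z(i)\le M$. Summing (13) gives the first bound in (9).

Using (13) at $k_0$ instead gives, for $k<dp$,
$$
\lambda W(k)\le C\sum_{i<k}\frac{e^{-c\theta(dp-i)}}{dp-i}\le CE_1(c\sigma|z(k)|).
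$$
At $k=\lfloor dp-y\sqrt N\rfloor$, the bound on successive ratios gives $\Pi(Z<-2y)/\Pi(K\le k)\le Ce^{-cy^2}$. Now (6) implies (8). ∎

The last lemma is proved in the appendix.

**Lemma 10.** *Suppose $m\to\infty$ and $\sigma=O(1)$. For fixed $M$, uniformly over states $z$ with $\sigma|z|\le M$,*
$$
\mathbb E_z(Z_1-z)=\lambda\{-e^{-\sigma z}(z+\sigma)+o(\sigma(1+z^2))\},
$$
$$
\mathbb E_z(Z_1-z)^2=\lambda\{2e^{-\sigma z}+o(1)\},\qquad\mathbb E_z|Z_1-z|^3=o(\lambda).
$$

We use the following diffusion approximation theorem (Stroock and Varadhan, 1979, Section 11.2). Suppose the first two increment moments, divided by the time step, converge locally uniformly to the continuous coefficients of a well-posed nonexplosive diffusion. Suppose the third absolute moment is negligible and the initial states converge. Then the rescaled chains converge weakly to that diffusion.

Equation (5) has smooth coefficients and is a time change of a recurrent Ornstein-Uhlenbeck process, so it does not explode. Hence, if $\sigma\to\varsigma\in[0,\infty)$ and $Z_0\to\xi_0\in\mathbb R$, the process $(Z_{t/\lambda})$ converges to (5).

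*Proof of Theorem 6.* **Part (iii).** Fix $\delta\in(0,1)$. Let $\varphi$ be $0$ on $\{Z\le z+\delta\}$, $1$ on $\{Z\ge z+2\delta\}$, and linear between. The sum $\sum_{u\le m}u^2e^{-(1-s_\theta)bu}$ is bounded if $\theta\le1/2$, and is at most $d^3\le C\sigma^6$ otherwise. Summing (7) over $u$ and the upper endpoint gives
$$
\mathcal E(\varphi)\le C\sigma^5\lambda e^{-\sigma(z+\delta)}=o(1/T).
$$
At stationarity, for $t\le T$,
$$
\mathbb P(\varphi(K_0)=0,\ \varphi(K_t)=1)\le\langle\varphi,(1-P^t)\varphi\rangle\le T\mathcal E(\varphi)\to0.
$$
Under $Q$, $K_0\le dx_-$ with high probability. The set $\{K\ge dx_-,\ \varphi=0\}$ has $\Pi$-probability bounded below. Monotonicity therefore gives $\mathbb P(Z_t\ge z+2\delta)\to0$ from the start $Q$.

Apply (6) and (9) at the largest $k$ with $z(k)\le z-\delta$. For $t\in[\epsilon T,T]$, they show that $h_t\le1/\Phi(z-\delta)$ up to $o(1)$ in $L^1$. Letting $\delta\to0$, the two bounds show that $QP^t$ is within $o(1)$ of $\Pi(\cdot\mid Z\le z)$. This proves the limit of $\Delta_T$. The limit of $R_T$ follows from (9) and Lemma 2.

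**Part (ii).** By monotonicity, the distribution function of (5) increases to $G_t$ as $\xi_0\downarrow-\infty$. Compare our chain with one started near $\xi_0$, first at time $0$ and then at time $\delta/\lambda$. By (8), the error in the second comparison vanishes as $\xi_0\to-\infty$. For $0<\delta<t$, we obtain
$$
G_t(y)\le\liminf\mathbb P(Z_{t/\lambda}\le y)\le\limsup\mathbb P(Z_{t/\lambda}\le y)\le G_{t-\delta}(y).
$$
The first inequality and (8) show that $G_t$ is a proper distribution function. By the Feller property, $G_{t+u}$ is obtained by running (5) from $G_t$ for time $u$. These laws are therefore atomless and weakly continuous in $t>0$. Letting $\delta\to0$ gives convergence to $G_t$, which is uniform in $y$ by Pólya's theorem. Formula (6) gives the profile and its continuity.

Comparison with any finite start below $y$ shows that $G_t(y)\to1$ as $t\to0$, so the profile tends to one. By (6) and (9), the profile is at most $1/\Phi(y)-1+C_y/t$ for every $y$. It therefore tends to zero as $t\to\infty$.

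**Part (i).** First start from a state with $\sigma Z_0\to-M$, where $M>0$. Let $\zeta$ be the exit time from $(-2M/\sigma,-y)$, where $y\ge2$. The constants below may depend on $M$ but not on $y$.

Each jump of $Z$ is at most $m/\sqrt N=o(1)$. By Lemma 10, the drift inside the interval is at least $\lambda|z|/2$. Optional stopping for the increasing convex functions $\sigma z$ and $z^{-2}$ on $z<0$ gives
$$
\mathbb E\sum_{t<\zeta}\lambda\sigma|Z_t|\le C,\qquad\mathbb E\sum_{t<\zeta}\lambda Z_t^{-2}\le C/y^2.
$$
Put $\psi(z)=E_1(-\sigma z)$, so that $\psi'(z)=e^{\sigma z}/|z|$ and $|\psi''(z)|\le C/z^2$. By Lemma 10, the increments of $\psi(Z_t)$ have conditional mean
$$
\lambda\{1+o(\sigma|Z_t|)+O(Z_t^{-2})\}
$$
and conditional variance $O(\lambda Z_t^{-2})$. Hence
$$
\mathbb E|\psi(Z_\zeta)-\psi(Z_0)-\lambda\zeta|\le C/y+o(1).
$$

An exit at the lower end would make $\psi(Z_\zeta)-\psi(Z_0)$ tend to $E_1(2M)-E_1(M)<0$. Since $\zeta\ge0$, this has probability at most $C/y+o(1)$. Using $E_1(x)=\log(1/x)-\gamma+o(1)$ as $x\downarrow0$, we conclude that
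$$
\lambda(t_*-\zeta)-\log y-E_1(M)\to0
$$
in probability, as $d\to\infty$ and then $y\to\infty$.

After time $\zeta$, the chain converges to (5) with $\varsigma=0$ and $\xi_0=-y$. Its law after time $t$ is $N(-ye^{-t},1-e^{-2t})$. Letting $y\to\infty$ gives
$$
Z_{t_*+z/\lambda}\Rightarrow N(-e^{-z-E_1(M)},1).
$$

Now return to the start $Q$. Initially the chain is below $-M/\sigma$ with high probability, because $1/\sigma=o(\sqrt d)$. By (8), whose constants do not depend on $M$, it is above that level at time $\delta/\lambda$ except with probability $CE_1(cM/2)/\delta+o(1)$. Apply monotonicity, let $M\to\infty$, and then let $\delta\to0$. This gives $Z_{t_*+z/\lambda}\Rightarrow N(-e^{-z},1)$, and (6) gives the profile.

For the risk, monotonicity in time gives $\mathbb P(Z_t\ge-y)\to0$ uniformly over $t\le(1-\epsilon)t_*$. Take $f=2\cdot1_{\{Z\ge-y\}}-1$, and let $y\to\infty$ and $\epsilon\to0$. This gives the lower bound $2(1\wedge u^{-1})$.

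The upper bound is trivial for $u\le1$. For $u>1+\epsilon$, apply Lemma 2 on $[(1+\epsilon)t_*,ut_*)$ with $A$ the whole space. Condition (2) follows from (9), since $\lambda t_*\to\infty$. The earlier times contribute at most $2(1+\epsilon)/u$, and we let $\epsilon\to0$. ∎

## Appendix: Proof of Lemma 10

Define a probability measure on pairs $(j,u)$ with $u\ge1$ by
$$
\omega(j,u)=u^2\,\mathbb P_{k_0}(J=j,J'=j+u)/(\lambda N).
$$
Since $m\le d/2$ eventually, (11) gives
$$
\omega(j,u)\le Cu^2e^{-bu/2}\,\mathbb P^{s_\theta}(J=j).
$$
Thus $\omega(e^{bu/4})\le C$. Since $s_\theta\to1/2$, also $j/m\to p_{1/2}$ in $\omega$-probability.

Put $g_j(k)=\log\{\mathbb P_k(J=j)/\mathbb P_{k_0}(J=j)\}$. In the range of the lemma, enlarged by $m$ on each side, $k/d\to p$ uniformly. The hypergeometric formula and (10) give
$$
g_j(k+1)-g_j(k)=\log\frac{(k+1)(d-k-m+j)}{(k+1-j)(d-k)}
=-\frac\sigma{\sqrt N}\Big\{\frac{p-j/m}{p-p_{1/2}}+o(1)\Big\}.
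$$
The expression in braces is bounded, and it tends to one in $L^1(\omega)$ uniformly in $k$. With $z=z(k)$, it follows that $g_j(k)=O(1)$ and
$$
\omega\big(|e^{g_j(k)}-e^{-\sigma z}|\big)=o(\sigma|z|)+O(\sigma/\sqrt d).\tag{14}
$$

By the definition of $\omega$ and reversibility,
$$
P(k,k+u)=\frac{\lambda N}{u^2}\sum_j\omega(j,u)e^{g_j(k)},\qquad
P(k,k-u)=\frac{\lambda N}{u^2}\sum_j\omega(j,u)e^{g_j(k)+\chi},
$$
where
$$
\chi=g_j(k-u)-g_j(k)+\log\frac{\Pi(k-u)}{\Pi(k)}
=\frac u{\sqrt N}(z+\sigma w)+O\Big(\frac{u(z^2+u)}d\Big).
$$
Here $w$ is an average of the expressions in braces, so $w$ is bounded and $\omega(|w-1|)\to0$. Since $|z|/\sqrt d=O(1/m)$ and $u\le m$, we have $\chi=o(u)$ uniformly. A Taylor expansion gives
$$
\frac{\sqrt N}u(1-e^\chi)=-(z+\sigma w)+O\big(e^{bu/4}(1+z^2)/\sqrt d\big).
$$

After division by $\lambda$, the three moments in the lemma are
$$
\omega\Big(e^{g_j(k)}\frac{\sqrt N}u(1-e^\chi)\Big),\qquad
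\omega\big(e^{g_j(k)}(1+e^\chi)\big),\qquad
\omega\Big(e^{g_j(k)}\frac u{\sqrt N}(1+e^\chi)\Big).
$$
The claims follow from (14), the exponential moment of $u$, and $d^{-1/2}=o(\sigma)$. ∎
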